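# A Short Proof of the Performance Guarantee for Active Multi-Task Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Active Multi-task Fine-tuning (AMF) chooses by information gain which task an expert should demonstrate next. Bagatella et al. (2025) bound its suboptimality after $n$ demonstrations of length $H$ by $O(\gamma_{Hn})/\sqrt n$, where $\gamma_{Hn}$ is the maximum information gain. Their argument tracks how far two expert trajectories can drift apart. We give a shorter proof, in which one telescoping sum shows that AMF is within a constant factor of random sampling. The proof covers arbitrary task distributions. It needs neither smooth dynamics, nor smooth mutual information, nor diminishing returns. We also show that the explicit prefactor printed with the original rate is incorrect, and we prove a corrected one.

## 1 Introduction

Adapting a pre-trained policy to many tasks takes demonstrations, and a learner with a small budget has to decide how to spend it. Bagatella, Hübotter, Martius and Krause (2025), cited below as BHMK, propose AMF for this purpose. Their main theorem (Theorem 4.2, formally Theorem A.10) says that the return of the fine-tuned policy approaches the expert's at the rate $O(\gamma_{Hn})/\sqrt n$.

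To see what a proof must overcome, consider a robot that is evaluated on a continuum of goal positions. It chooses the goal of a demonstration, but not the states that the expert visits. Moreover, each goal has probability zero, so a demonstration is useful only for what it reveals about other goals. Neither issue troubles the analysis of a learner that draws its data at random from the evaluation distribution. This suggests a question: *can the guarantee for AMF be obtained by comparing it with random sampling?*

It can. Our contributions are:

- We prove that the posterior uncertainty of AMF is within a constant factor of that of random sampling (Lemmas A.2–A.4). This replaces the trajectory and variance analysis of BHMK.
- We derive their rate for every task distribution, with explicit constants and without three of their assumptions (Theorem A.6).
- We give two counterexamples to their printed prefactor, which explain why our constants differ from theirs.

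## 2 Related Work

**Guarantees for AMF.** The only earlier proof we know of is that of BHMK, which adapts the analysis of transductive active learning by Hübotter et al. (2024). It bounds the distance between trajectories by induction over time, transfers this bound to mutual information, and then uses diminishing returns to control the variance. We replace these steps. We keep its ending, which combines a confidence bound (Abbasi-Yadkori, 2013) with the performance difference identity (Kakade & Langford, 2002) for a Lipschitz Q-function (Maran et al., 2023).

**Greedy Experimental Design.** Comparing a greedy set with its union with a competitor is a classical device (Nemhauser et al., 1978; Das & Kempe, 2018). Closest to our argument is Mussmann (2026), who proves that greedy minimization of the *average variance* in Bayesian linear regression is optimal up to a factor given by the largest initial leverage score. Our Lemma A.2 is the single-target form of his Cauchy–Schwarz argument. AMF instead minimizes the *average log-variance*, and its queries return random trajectories. Lemma A.3 handles these two differences.

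**Random Designs.** The log-determinant bound on a sum of variances in Lemma A.4 is standard (Srinivas et al., 2010). Vector-valued Bernstein inequalities are a usual tool for kernel regression (Caponnetto & De Vito, 2007). Mourtada & Rosasco (2022) compare empirical and population inverse covariances in expectation, and Lemma A.5 is a high-probability statement of the same kind.

## 3 Background

### 3.1 Multi-Task Imitation

Consider a contextual Markov decision process with discount $\gamma\in(0,1)$ and actions in $\mathbb R^d$. Its state set $\mathcal S$ and task set $\mathcal C$ are Borel subsets of Euclidean spaces. The return $J^\pi$ is averaged over a task distribution $\mu$, whose support has $M\le\infty$ elements. The expert $\pi^\star$ is deterministic, with Q-function $Q^\star$.

A demonstration of task $c$ runs the expert for $H$ steps with additive action noise. Separate demonstrations are independent. Let $T(c)$ be the list of the $H$ visited pairs $(s_t,c)$, and let $\nu$ be the law of a uniformly chosen entry of $T(c)$ when $c\sim\mu$. The coverage constant of BHMK is
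$$\tau_{\min}=\inf_{s,c}\ \mathbb P\big((s,c)\in T(c)\big).$$

### 3.2 Active Task Selection

**Modeling assumptions.** The action coordinates are modeled as independent Gaussian processes on $\mathcal S\times\mathcal C$, with kernel $k$ and observation variance $v(x)$. The prior mean is taken to be zero, after subtracting it from $\pi^\star$ if necessary. Let $\mathcal H$ be the RKHS of $k$ and let $\phi_x=k(x,\cdot)$. As usual, $\mathcal H$ is separable and all maps are measurable.

For a finite list $Z$ of inputs, the posterior is described by
$$V_Z=I+\sum_{z\in Z}\frac{\phi_z\otimes\phi_z}{v(z)},\qquad k_Z(x,z)=\langle\phi_x,V_Z^{-1}\phi_z\rangle,\qquad \sigma_Z^2(x)=k_Z(x,x).$$
Lists may contain repetitions, and $\cup$ denotes concatenation. Given $Z$, the information about the value at $x$ from observing $W$ is
$$\mathcal I_Z(x;W)=\log\frac{\sigma_Z(x)}{\sigma_{Z\cup W}(x)},$$
which increases with $W$. When $\phi_x=0$, we read such ratios as $1$ and $k_Z(x,z)^2/\sigma_Z^2(x)$ as $0$. The maximum information gain is $\gamma_N=\sup_{|Z|\le N}\frac12\log\det V_Z$. We count information for one coordinate, since a factor $d$ does not affect the choice of task.

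Let $T_i$ be the inputs of the $i$-th demonstration and let $D_i=T_1\cup\dots\cup T_i$. We abbreviate the subscript $D_i$ to $i$. AMF (Equation 6 of BHMK) selects
$$c_i\in\arg\max_{c\in\mathcal C}\psi_i(c),\qquad \psi_i(c)=H\,\mathbb E\,\mathcal I_{i-1}\big(x;T(c)\big),\qquad \Gamma_i=\psi_i(c_i),\tag{1}$$
where $x\sim\nu$, $T(c)$ and $D_{i-1}$ are independent. The expectation includes the history, so the tasks $c_i$ are deterministic, as BHMK point out. The imitator $\pi_n$ is the posterior mean after $n$ demonstrations.

## 4 Method

Imagine adding $Hn$ independent samples from $\nu$ to the data that AMF collects. The enlarged dataset has average variance $O(\gamma_{Hn}/n)$. If AMF's current variance is much larger than that of the enlarged dataset, then some missing point is informative on its own. The greedy step is at least as informative as that point. Summing over the rounds shows that the final variance ratio is bounded by a constant.

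### 4.1 Performance Guarantees

The formal statement and its complete proof are in Appendix A.

**Informal Assumption 4.1.** The expert lies in the RKHS of a bounded kernel, and its Q-function is Lipschitz in the action. The noise is sub-Gaussian, and $\tau_{\min}>0$.

**Informal Theorem 4.2.** *For any task distribution, AMF satisfies*
$$J^{\pi^\star}-J^{\pi_n}\le O(\gamma_{Hn})/\sqrt n$$
*with probability at least $1-\delta$. The hidden constant is independent of $n$ and $M$, and logarithmic in $1/\delta$.*

BHMK also describe their guarantee as anytime. Appendix B shows that the rate holds for all $n$ simultaneously.

### 4.2 The Explicit Prefactor

Alongside the rate, BHMK print the inequality
$$J^{\pi^\star}-J^{\pi_n}\le\frac{\sqrt2\,L_Q\,d\,\bar\sigma}{\tau_{\min}(1-\gamma)}\Big((1+\epsilon)\,\beta_n^2\,\Gamma_n\Big)^{1/2},\tag{2}$$
with $L_Q,\bar\sigma,\beta_n$ as in Appendix A.1. Here $\epsilon=8H^{3/2}(1+\max(L_\pi,L_P))^H\max(\epsilon_0,\epsilon_\pi,\epsilon_P)$. The constants $L_\pi,L_P$ are Lipschitz constants of the expert and the dynamics. The constants $\epsilon_0,\epsilon_\pi,\epsilon_P$ bound the support diameters of the initial state, the noise and the transitions.

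Inequality (2) is false as printed. Two steps in the proof of their Lemma A.7 are responsible. One replaces a fixed task by a random task without accounting for its probability. The other uses an additive error bound as a multiplicative one. We prove (2) with $1+\epsilon$ replaced by a constant times $M\log(4/\delta)$. Our proof of the rate does not go through (2) and does not involve $M$.

## 5 Counterexamples

Both examples have $d=H=1$, $v\equiv1$, absorbing states, and reward $-|a-\pi^\star(s,c)|$. Demonstrations are noiseless, so $\rho=1$ is a valid sub-Gaussian parameter. The performance gap is $(1-\gamma)^{-1}\int|\pi_n-\pi^\star|\,d\nu$. The kernels have finite rank, so $\gamma_N$ is sublinear.

We also check the remaining hypotheses of BHMK: Lipschitz continuity and bounded supports (their A.2), smoothness of information in the history (A.3), and nonincreasing $\Gamma_i$ (A.5).

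### 5.1 Can the number of tasks be left out of (2)?

No. Take one state and $M$ equally likely tasks. Let $\alpha=M^{-1/2}$, $k(c,c')=\alpha+\mathbf 1_{c=c'}$ and $\pi^\star\equiv\sqrt\alpha$. Then $\|\pi^\star\|_{\mathcal H}\le1$, $L_Q=\tau_{\min}=1$ and $\epsilon=0$. Their A.2 and A.3 hold trivially.

The model is a shared $\mathcal N(0,\alpha)$ variable plus an independent $\mathcal N(0,1)$ variable for each task. If task $c$ has been demonstrated $N_c$ times, put $w_c=1/(1+N_c)$. The shared variable has posterior precision $P=1/\alpha+\sum_c(1-w_c)$, and task $c$ has variance $w_c+w_c^2/P$. For $F=\sum_c\log(w_c+w_c^2/P)$, differentiation gives
$$-\frac{\partial F}{\partial N_j}=w_j+\frac{w_j^2}{P+w_j}+w_j^2\sum_c\frac{w_c}{P(P+w_c)}\le1+\alpha+M\alpha^2\le3.$$
Every term is nonincreasing in every count. The gain of a query is the resulting decrease of $F/(2M)$, so $\Gamma_i$ is nonincreasing and at most $3/(2M)$.

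Fix $n$ and $\delta$, and let $M\to\infty$. The right side of (2) is $O(M^{-1/2})$. At an undemonstrated task, however, $\pi_n=\sqrt\alpha\sum_c(1-w_c)/P\le n\alpha^{3/2}$. The left side is therefore at least $(1-n/M)(1-n\alpha)M^{-1/4}$. So (2) fails with probability one, and a valid replacement for $1+\epsilon$ must grow at least like $\sqrt M$.

### 5.2 Can the logarithm be left out?

No, even for one task. Let the initial state be uniform on $\{1,A\}$ for an integer $A\ge2$, and take $k(s,s')=ss'/A^2$ and $\pi^\star(s)=s$. Then $\|\pi^\star\|_{\mathcal H}=A$, $L_Q=L_\pi=L_P=1$, $\tau_{\min}=1/2$ and $\epsilon\le16A$.

Observing $s_i$ in round $i$ yields information $\frac12\log(1+(s_i/A)^2/P_i)$, where $P_i=1+\sum_{j<i}(s_j/A)^2$. Hence $\Gamma_i$ is nonincreasing. Since $P_i\ge(i-1)/A^2$, changing the history changes this information by at most $\frac A{i-1}\sum_{j<i}|s_j-s_j'|$, which is their A.3.

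Take $n=A^2$ and $\delta=2^{-n-1}$. With $N\sim\mathrm{Bin}(n-1,\frac12)$ we have $\Gamma_n\le\frac12\mathbb E\frac1{1+N}\le1/n$. Also $\beta_n^2=O(n)$, so the right side of (2) is $O(\sqrt A)$. With probability $2^{-n}>\delta$, every demonstration is at state $1$. Then $\pi_n=\pi^\star/2$, and the left side is at least $A/4$. A valid replacement for $1+\epsilon$ must therefore be $\Omega(A^2)=\Omega(\log(1/\delta))$.

## 6 Discussion

The rate of AMF follows from greediness and the linear structure of the posterior. The dynamics enter only through $\tau_{\min}$ and $L_Q$, and the factor exponential in $H$ disappears.

Two limitations are inherited from the original theorem. The condition $\tau_{\min}>0$ forces $|\mathcal S|\le H/\tau_{\min}$, although the task set may be infinite. The guarantee also concerns the exact criterion (1), not its sampled or neural approximations. Finally, we have not determined the best dependence on $M$ in the corrected form of (2), which lies between $\sqrt M$ and $M$.

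## A Proof of the performance guarantee

The proof has three steps:

- we bound the expected uncertainty by comparison with random sampling;
- we pass from expectation to high probability;
- we convert uncertainty into a performance gap.

The three external results we use are stated in Appendix C.

### A.1 Assumptions

**Assumption A.1.**

1. Each coordinate of $\pi^\star$ lies in $\mathcal H$ and has norm at most $B$.
2. Each coordinate of the noise is $\rho$-sub-Gaussian, given the past and the current state.
3. $Q^\star(s,c,\cdot)$ is $L_Q$-Lipschitz for all $s,c$.
4. $\tau_{\min}>0$, $\ \lambda:=\inf_xv(x)>0$, and $\bar\sigma^2:=\sup_x\big(k(x,x)+v(x)\big)<\infty$.

Items 1–3 are among the hypotheses of BHMK, and item 4 makes the constants finite. We set
$$b=\frac{H\bar\sigma^2}{\lambda}\ge1,\qquad \kappa=11\,b\log\frac4\delta,\qquad \beta_n=B+\frac{\rho}{\sqrt\lambda}\sqrt{2\Big(\gamma_{Hn}+1+\log\frac d\delta\Big)}.$$
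BHMK print $\beta_n$ as it reads for $\lambda=1$. For general observation variance, the confidence bound they cite gives the form above.

### A.2 Proof

We start by bounding the effect of many observations through their individual effects.

**Lemma A.2** (following Mussmann, 2026). *For all points $x,z$ and lists $Z,W$,*
$$\frac{k_Z(x,z)^2}{\sigma_Z^2(x)}\le2\bar\sigma^2\,\mathcal I_Z(x;z),\tag{3}$$
$$\frac{\sigma_Z^2(x)}{\sigma_{Z\cup W}^2(x)}\le1+\frac{2\bar\sigma^2}{\lambda}\sum_{z\in W}\mathcal I_Z(x;z).\tag{4}$$

*Proof.* Observing $z$ lowers the variance at $x$ by $k_Z(x,z)^2/(\sigma_Z^2(z)+v(z))$, so (3) follows from $-\log(1-t)\ge t$. For $h=V_Z^{-1}\phi_x$, Cauchy–Schwarz gives
$$\sigma_Z^4(x)=\langle\phi_x,h\rangle^2\le\sigma_{Z\cup W}^2(x)\,\langle h,V_{Z\cup W}h\rangle=\sigma_{Z\cup W}^2(x)\Big(\sigma_Z^2(x)+\sum_{z\in W}\frac{k_Z(x,z)^2}{v(z)}\Big).$$
Divide by $\sigma_Z^2(x)\sigma_{Z\cup W}^2(x)$ and apply (3). ∎

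Let $x\sim\nu$ be independent of the data. Suppose that $z$ is an entry of a demonstration, of a fixed or random task, drawn independently of $(x,D_i)$. One entry is no more informative than the whole demonstration, so the greedy rule (1) gives
$$\mathbb E\,\mathcal I_i(x;z)\le\Gamma_{i+1}/H.\tag{5}$$
Together with (4), this yields the central comparison.

**Lemma A.3** (Comparison with other designs). *Let $G$ be a list of $Hn$ entries of demonstrations, drawn independently of $(x,D_n)$. Then*
$$\mathbb E\,\frac{\sigma_n^2(x)}{\sigma_{D_n\cup G}^2(x)}\le25b^2.$$

*Proof.* For $0\le i\le n$, put
$$r_i=\frac{\sigma_i(x)}{\sigma_{D_n\cup G}(x)},\qquad R_i=(\mathbb E\,r_i^2)^{1/2},\qquad \Phi_i=\mathbb E\log r_i.$$
These are finite because $V_{D_n\cup G}\preceq(1+2bn)I$. The ratios satisfy $r_0\ge\dots\ge r_n\ge1$, and Jensen's inequality gives $0\le\Phi_i\le\log R_i$. By (1), $\Phi_i-\Phi_{i+1}=\Gamma_{i+1}/H$.

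Apply (4) with $Z=D_i$ and $W=T_{i+1}\cup\dots\cup T_n\cup G$. This list has at most $2Hn$ entries, and each satisfies (5). Hence
$$R_i^2-1\le4bn\,(\Phi_i-\Phi_{i+1}).$$
It follows that
$$R_n-1\le R_i-1\le\frac{R_i^2-1}{R_i}\le4bn\,e^{-\Phi_i}(\Phi_i-\Phi_{i+1})\le4bn\,\big(e^{-\Phi_{i+1}}-e^{-\Phi_i}\big),$$
where the last step is $t\le e^t-1$. Average over $i=0,\dots,n-1$. The right side telescopes, giving $R_n\le1+4b\le5b$. ∎

We now take random sampling as the competitor.

**Lemma A.4** (Expected uncertainty). $\ \mathbb E\int\sigma_n\,d\nu\le5b\,\bar\sigma\sqrt{2\gamma_{Hn}/(Hn)}$.

*Proof.* Let $z_1,z_2,\dots$ be fresh independent samples from $\nu$. Put $G_j=(z_1,\dots,z_j)$ and $u_j=\mathbb E\,\sigma_{G_j}^2(x)=\mathbb E\,\sigma_{G_j}^2(z_{j+1})$. By $t\le(1+t)\log(1+t)$ and the rank-one update of a determinant,
$$\sum_{j<N}u_j\le\bar\sigma^2\,\mathbb E\sum_{j<N}\log\Big(1+\frac{\sigma_{G_j}^2(z_{j+1})}{v(z_{j+1})}\Big)=\bar\sigma^2\,\mathbb E\log\det V_{G_N}\le2\bar\sigma^2\gamma_N.\tag{6}$$
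The $u_j$ are nonincreasing, so $u_{Hn}\le2\bar\sigma^2\gamma_{Hn}/(Hn)$. With $G=G_{Hn}$, Lemma A.3 and Cauchy–Schwarz give
$$\mathbb E\,\sigma_n(x)\le\mathbb E\big[r_n\,\sigma_G(x)\big]\le5b\sqrt{u_{Hn}}.\tag{7}$$
∎

Markov's inequality would now suffice for the rate. The next lemma serves only to make the dependence on $\delta$ logarithmic. Write $m(x)=\mathbb E\,\sigma_n(x)$ for fixed $x$.

**Lemma A.5** (Realized uncertainty). *Fix a $\sigma$-finite measure $\omega$ with $\int m^2d\omega<\infty$. Each of the following holds with probability at least $1-\delta/2$:*
$$\int\sigma_n^2\,d\omega\le\kappa\int m^2\,d\omega,\qquad\qquad\int\sigma_n\,d\nu\le\sqrt\kappa\int m\,d\nu.$$

*Proof.* Write $V=V_n=I+\sum_iA_i$, where $A_i$ is the contribution of $T_i$. The $A_i$ are independent, and $0\preceq A_i\preceq bI$. With $\ell=\log(4/\delta)$, define the deterministic quantities
$$h_x=(\mathbb EV+b\ell I)^{-1}\phi_x,\qquad q_x=\langle\phi_x,h_x\rangle=\langle h_x,(\mathbb EV)h_x\rangle+b\ell\|h_x\|^2.$$
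Cauchy–Schwarz gives $\sigma_n(x)\ge q_x\langle h_x,Vh_x\rangle^{-1/2}$ when $\phi_x\neq0$, so $q_x\le m(x)^2$ by Jensen's inequality. Expanding $\|\phi_x-Vh_x\|^2_{V^{-1}}$ and using $V\succeq I$ gives
$$\sigma_n^2(x)\le2q_x+\|\phi_x-Vh_x\|^2.\tag{8}$$

Now regard $\phi$ and $h$ as $\mathcal H$-valued functions of $x$, with the norm of $L^2(\omega;\mathcal H)$, and put $q=\int q_x\,d\omega$. We have $\phi-Vh=b\ell h-\sum_i\xi_i$, where the $\xi_i=(A_i-\mathbb EA_i)h$ are independent and centered. From $b\ell\|h\|^2\le q$ and $A_i^2\preceq bA_i$ we get
$$\|b\ell h\|\le\sqrt{b\ell q},\qquad\|\xi_i\|\le\sqrt{bq/\ell},\qquad\sum_i\mathbb E\|\xi_i\|^2\le\sum_i\mathbb E\|A_ih\|^2\le bq.$$
By Fact C.2, $\|\sum_i\xi_i\|\le2\sqrt{b\ell q}$ except with probability $2e^{-6\ell/5}\le\delta/2$. Integrating (8) then gives $\int\sigma_n^2d\omega\le(2+9b\ell)q\le\kappa\int m^2d\omega$.

For the second claim, take $d\omega=d\nu/m$ on $\{m>0\}$, outside which $\sigma_n$ vanishes. Then use $(\int\sigma_nd\nu)^2\le\int m\,d\nu\int\sigma_n^2d\omega$. ∎

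**Theorem A.6** (Performance guarantee for AMF). *Let Assumption A.1 hold and let the tasks follow (1). For $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$J^{\pi^\star}-J^{\pi_n}\le\frac{\sqrt2\,L_Q\,d\,\bar\sigma}{\tau_{\min}(1-\gamma)}\big(\kappa\,\beta_n^2\,\Lambda_n\big)^{1/2}=\frac{O(\gamma_{Hn})}{\sqrt n},\qquad\Lambda_n=\min\Big\{25b^2\,\frac{H\gamma_{Hn}}n,\ M\Gamma_n\Big\}.$$
*The second entry of the minimum is omitted if $M=\infty$. If $\gamma_n=O(\log n)$, the performance gap tends to zero almost surely.*

*Proof.* Fix a coordinate $f$ of $\pi^\star$. Let $e$ be the same coordinate of $\pi_n-\pi^\star$, and let $\varepsilon_z$ be its observation noise. Then
$$V_ne=\sum_{z\in D_n}\frac{\varepsilon_z\phi_z}{v(z)}-f.$$
Apply Fact C.1 to the vectors $\phi_z/\sqrt{v(z)}$ and the scalars $\varepsilon_z/\sqrt{v(z)}$, with failure probability $\delta/(2d)$. With probability at least $1-\delta/2$, for all coordinates and all $n$,
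$$\|e\|_{V_n}\le\beta_n,\qquad\text{and hence}\qquad|e(x)|\le\beta_n\sigma_n(x)\ \text{ for all }x.\tag{9}$$
Fact C.3 and the Lipschitz property of $Q^\star$ then give
$$J^{\pi^\star}-J^{\pi_n}\le\frac{L_Q}{1-\gamma}\,\mathbb E_{c\sim\mu}\max_s\|\pi_n(s,c)-\pi^\star(s,c)\|_1\le\frac{L_Q\,d\,\beta_n}{1-\gamma}\,\Delta,\tag{10}$$
where $\Delta=\mathbb E_{c\sim\mu}\max_s\sigma_n(s,c)$. It remains to show that $\Delta\le\bar\sigma\sqrt{2\kappa\Lambda_n}/\tau_{\min}$ with probability at least $1-\delta/2$. Both entries of $\Lambda_n$ are deterministic, so we may treat them separately.

*First entry.* A demonstration visits each state with probability at least $\tau_{\min}$. Thus every function $g\ge0$ satisfies
$$\mathbb E_{c\sim\mu}\max_sg(s,c)\le\frac H{\tau_{\min}}\int g\,d\nu.\tag{11}$$
Take $g=\sigma_n$ and apply Lemmas A.5 and A.4. Since $\beta_n=O(\sqrt{\gamma_{Hn}})$, this proves the rate.

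*Second entry.* In $\psi_n(c)$, keep only the targets $x=(s,c)$ that $T(c)$ visits. We have $H\nu(\{x\})\ge\mu(c)\tau_{\min}$, and the visit has probability at least $\tau_{\min}$. By (3) with $z=x$,
$$\Gamma_n\ge\psi_n(c)\ge\frac{\mu(c)\tau_{\min}^2}{2\bar\sigma^2}\sum_s\mathbb E\,\sigma_{n-1}^2(s,c)\ge\frac{\mu(c)\tau_{\min}^2}{2\bar\sigma^2}\sum_sm(s,c)^2.$$
Let $\omega$ be the product of counting measure on $\mathcal S$ with $\mu$. Summing over the $M$ tasks gives $\int m^2d\omega\le2\bar\sigma^2M\Gamma_n/\tau_{\min}^2$. Since $\Delta^2\le\int\sigma_n^2d\omega$, Lemma A.5 gives the required bound.

Almost sure convergence follows from the Borel–Cantelli lemma with $\delta=(n+1)^{-2}$. ∎

## B Guarantees uniform in time

This extension is not needed for Theorem A.6.

**Proposition B.1.** *In the setting of Theorem A.6, there is a constant $K$, independent of $n$, such that with probability at least $1-\delta$ we have $J^{\pi^\star}-J^{\pi_n}\le K\gamma_{Hn}/\sqrt n$ for all $n\ge1$.*

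*Proof.* Here $\lesssim$ hides deterministic constants independent of $n$ and $j$. We may assume $k\not\equiv0$. Repeating a single input then shows that $\gamma_N\gtrsim\log(1+N)$.

For $j\ge0$, put $y_j=1+2^ju_{H2^j}$ and $Y_j=y_0+\dots+y_j$. Grouping (6) into dyadic blocks gives $j+1\le Y_j\lesssim\gamma_{H2^j}$. Comparison with an integral gives $\sum_jy_jY_j^{-3/2}\le3$.

Apply (7) and Lemma A.5 at $n=2^j$, with failure probability $\delta/(4(j+1)(j+2))$. With probability at least $1-\delta/4$, for all $j$,
$$\Big(\int\sigma_{2^j}\,d\nu\Big)^2\lesssim2^{-j}y_j\log(j+2)\lesssim2^{-j}y_jY_j^{1/2}.$$

Next apply Lemma A.3 with $n=2^j$ and $G=T_{n+1}\cup\dots\cup T_{2n}$. By Jensen's inequality, $\Gamma_{n+1}+\dots+\Gamma_{2n}\le H\log(5b)$. Hence some deterministic $i=i(j)\in[2^j,2^{j+1})$ has $\Gamma_{i+1}\lesssim2^{-j}$. By (3) and (5),
$$\Xi_j=\iint\frac{k_i(x,z)^2}{\sigma_i^2(x)}\,d\nu(x)\,d\nu(z)\qquad\text{satisfies}\qquad\mathbb E\,\Xi_j\lesssim2^{-j}.$$
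Use Markov's inequality with failure probability $\delta y_jY_j^{-3/2}/12$. With probability at least $1-\delta/4$, we get $\Xi_j\lesssim2^{-j}Y_j^{3/2}/y_j$ for all $j$.

On both events, Cauchy–Schwarz and $2/(\sigma_i(x)\sigma_i(z))\le\sigma_i^{-2}(x)+\sigma_i^{-2}(z)$ give
$$\Big(\iint|k_i|\,d\nu\,d\nu\Big)^2\le\Xi_j\Big(\int\sigma_i\,d\nu\Big)^2\lesssim4^{-j}Y_j^2.$$

Finally, let $2^{j+1}\le n<2^{j+2}$ and let $e$ be a coordinate of $\pi_n-\pi^\star$. On the event (9) we have $\|e\|_{V_i}\le\|e\|_{V_n}\le\beta_n$, so
$$\int|e|\,d\nu=\Big\langle e,\int\operatorname{sign}(e(x))\,\phi_x\,d\nu(x)\Big\rangle\le\beta_n\Big(\iint|k_i|\,d\nu\,d\nu\Big)^{1/2}\lesssim\frac{\gamma_{Hn}}{\sqrt n}.$$
For $n=1$, use $|e|\le\beta_1\bar\sigma$. The first inequality in (10), together with (11), completes the proof. ∎

## C Standard results

We write $\|g\|_V^2=\langle g,Vg\rangle$.

**Fact C.1** (Abbasi-Yadkori, 2013, Corollary 3.5; Whitehouse et al., 2023, Theorem 1). *Let $(g_j)$ be a predictable sequence in a separable Hilbert space. Let $(\eta_j)$ be adapted, real and conditionally $R$-sub-Gaussian. Put $U_N=I+\sum_{j\le N}g_j\otimes g_j$. With probability at least $1-\delta$, for all $N$,*
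$$\Big\|\sum_{j\le N}\eta_jg_j\Big\|_{U_N^{-1}}^2\le2R^2\Big(\tfrac12\log\det U_N+\log\tfrac1\delta\Big).$$

**Fact C.2** (Bernstein form of Pinelis, 1994, Theorem 3.4). *Let $\xi_1,\dots,\xi_n$ be independent centered vectors in a separable Hilbert space, with $\|\xi_i\|\le a$ and $\sum_i\mathbb E\|\xi_i\|^2\le w$. For $r>0$,*
$$\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2w+2ar/3}\Big).$$

**Fact C.3** (Kakade & Langford, 2002). *Let $\mathcal S$ be finite, let $c\sim\mu$, and let $(s_t)$ follow a deterministic policy $\pi$ on task $c$. Then*
$$J^{\pi^\star}-J^\pi=\mathbb E\sum_{t\ge0}\gamma^t\Big[Q^\star\big(s_t,c,\pi^\star(s_t,c)\big)-Q^\star\big(s_t,c,\pi(s_t,c)\big)\Big].$$
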